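# How Far Back Must a Dual Estimator Look? System-independent Memory Bounds for Discounted Moving Horizon Estimation with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many past measurements a dual estimator needs in order to certify a discounted, constrained moving horizon estimate. We consider linear time-invariant systems with $n$ states and $m$ outputs, whose whitened noise is i.i.d. Gaussian, truncated to a fixed convex body containing the origin. We prove that a memory polynomial in $1/\Delta$ gives an expected duality gap of at most $\Delta$ at every horizon, apart from the discounted arrival cost. The bound is independent of the system and covariance matrices, and it needs neither observability nor stability. For box-shaped noise, we show that the degree of the polynomial must grow faster than exponentially in $n$. The hard instances are chains of integrators whose noise levels depend on the memory. For box-shaped noise and $m\le n$, the two bounds determine the worst-case degree as $n^{2n}e^{O(n)}$, for every discount factor in $(0,1)$.

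## I. Introduction

Known bounds on disturbances carry information that the Kalman filter does not use. Moving horizon estimation (MHE) imposes them as constraints in an optimization over recent measurements [1]. Recent designs also discount the cost of old data by a factor $\gamma<1$, which leads to simple stability proofs [2], [3].

Cao et al. [4] derived the dual of the discounted constrained problem, extending [5]. They proposed to learn a dual estimator whose value certifies the state estimate online. The input and output of this estimator grow with the horizon, so it is natural to ask how much of the record a certificate has to read. The discount suggests that about $\log(1/\Delta)/\log(1/\gamma)$ measurements suffice for accuracy $\Delta$. However, only the cost is discounted. An old measurement still imposes its constraint in full.

Existing results on forgetting do not answer this question. Schiller, Grüne and Müller [6], [7] compare finite- and infinite-horizon estimates through turnpike properties. These are assumed, or derived from conditions such as dissipativity or decay of sensitivity [8], and their constants depend on the system. The Kalman filter of an observable system with nondegenerate process noise forgets exponentially, but this can fail without process noise [9]. Bayesian prediction from $K$ observations has excess logarithmic loss $O(1/K)$, with a factor depending on the number of hidden states [10] or on a channel capacity [11]. Those bounds concern predictive distributions, whereas a constrained estimator depends on the boundary of the feasible set. For set-membership filters, [12] gives conditions under which the effect of the initial set stays bounded. We know of no earlier memory bound for constrained MHE that is uniform over systems.

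Our contributions, for time-invariant systems with i.i.d. truncated Gaussian noise, are as follows.

1. For a fixed compact convex whitened noise set, we bound the expected gap left by a certificate of memory $K$ by $cK^{-1/\alpha}$. The exponent $\alpha$ is explicit, and neither $c$ nor $\alpha$ depends on $A,C,Q,R$. The same bound controls the discounted mean-square distance between short-window and long-window noise estimates.

2. For box-shaped noise and each large $K$, we construct a chain of $n$ integrators whose expected gap is at least $K^{-1/\beta_n-o(1)}$, where $\beta_n=1,4,26,270,4138,\dots$. For $m\le n$, both $\alpha^{1/n}$ and $\beta_n^{1/n}$ are of order $n^2$.

The proofs use several known ideas. Visits of the noise to the boundary of its support drive the convergence of set-membership identification [13], [14]. Describing a system by its maximal minors is classical [15], and our test for nearly uncontrollable modes is modeled on [16]. Integrator chains also give hard instances for identification [17].

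Section II formulates the problem and Section III introduces certificates of finite memory. Sections IV and V state the upper and lower bounds. Section VI gives examples and Section VII concludes. The two main proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $X^*$ is the conjugate transpose. Time intervals consist of integers, and the current time is $0$. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ never depend on $A,C,Q,R$ or on the window lengths.

## II. Problem Formulation

We consider the system
$$x_{i+1}=Ax_i+\xi_i,\qquad y_i=Cx_i+\zeta_i,$$
with $x_i\in\mathbb R^n$ and $y_i\in\mathbb R^m$. Given $Q,R\succ0$, the whitened noise is $w_i=(Q^{-1/2}\xi_i,R^{-1/2}\zeta_i)$. Thus $\xi_i=Bw_i$ and $\zeta_i=Dw_i$, where $B=[Q^{1/2}\ \ 0]$ and $D=[0\ \ R^{1/2}]$.

**Assumption 1.** The $w_i$ are i.i.d. standard Gaussian vectors conditioned on $W=\tilde\Xi_\xi\times\tilde\Xi_\zeta\subset\mathbb R^{n+m}$. The set $W$ is compact and convex, has nonempty interior and contains $0$.

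Fix $\gamma\in(0,1)$ and put $\gamma_i=\gamma^{-i-1}$ for $i<0$.

**Problem 1** (Discounted estimation with window $K$).
$$V_K=\min_{\hat x,\hat w}\sum_{i=-K}^{-1}\gamma_i\|\hat w_i\|^2$$
subject to $\hat x_{i+1}=A\hat x_i+B\hat w_i$, $y_i=C\hat x_i+D\hat w_i$ and $\hat w_i\in W$ for $i\in[-K,-1]$.

We write $(\hat x^K,\hat w^K)$ for a minimizer. Its second component is unique. In terms of the errors $e=\hat x-x$ and $d=\hat w-w$, the constraints read
$$e_{i+1}=Ae_i+Bd_i,\qquad Ce_i+Dd_i=0,\qquad w_i+d_i\in W. \tag{1}$$
We call $(e,d)$ *$K$-admissible* if (1) holds on $[-K,-1]$. The value $V_K$ does not depend on the true initial state and is nondecreasing in $K$. It is at most $\bar V=\max_{u\in W}\|u\|^2/(1-\gamma)$.

**Remark 1** (Arrival cost). The problem in [4] adds the term $\gamma^K\|\hat x_{-K}-\bar x\|^2_{P^{-1}}$. For $K\ge n$, its value $V_K^{\rm a}$ satisfies
$$0\le V_K^{\rm a}-V_K\le\gamma^K\|P^{-1}\|\,(\|x_{-K}-\bar x\|+c_\Sigma)^2, \tag{2}$$
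where $c_\Sigma$ depends on the system and $W$, but not on $K$. Indeed, the observable component of $e_{-K}$ is a fixed linear function of the bounded vectors $d_{-K},\dots,d_{-K+n-1}$, and the unobservable component can be set to zero. We therefore work with $V_K$.

## III. Dual Problem and Finite-memory Certificates

A *certificate of memory $K$* is a pair of sequences satisfying
$$\lambda_{i-1}=A^{\mathrm T}\lambda_i+C^{\mathrm T}\mu_i\qquad(i\in\mathbb Z), \tag{3}$$
with $\mu$ supported in $[-K,-1]$ and $\lambda$ in $[-K,-2]$. With $\pi_i=B^{\mathrm T}\lambda_i+D^{\mathrm T}\mu_i$, its value is
$$G(\lambda,\mu)=\sum_{i=-K}^{-1}\Big(\mu_i^{\mathrm T}y_i+\min_{u\in W}\{\gamma_i\|u\|^2-\pi_i^{\mathrm T}u\}\Big).$$
Such a pair is feasible for the dual problem of [4] at every horizon $M\ge K$, with this same value. The arrival terms vanish because $\lambda_{-M-1}=0$, and the older stages contribute nothing because $0\in W$.

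**Lemma 1.** Under Assumption 1, the largest value of a certificate of memory $K$ is almost surely attained and equals $V_K$. For $M\ge K$,
$$\sum_{i=-K}^{-1}\gamma_i\|\hat w_i^M-\hat w_i^K\|^2\le V_M-V_K. \tag{4}$$

*Proof.* Dualize the equalities of Problem 1. The infimum over the states is finite exactly when (3) holds with $\lambda_{-1}=\lambda_{-K-1}=0$, and the dual function is then $G$. A convex program with affine constraints and finite value has optimal multipliers and no duality gap if some feasible point is interior to its domain [18, Thm. 28.2]. The true trajectory is almost surely such a point.

Finally, $\hat w^K$ is the point of least weighted norm in a convex set that contains the restriction of $\hat w^M$. The projection inequality gives (4). ∎

Hence $V_M-V_K$ is the smallest duality gap that memory $K$ allows at horizon $M$.

**Remark 2.** If $A$ is invertible, no function of the last $K$ measurements that bounds $V_M$ from below on all feasible records can exceed $V_K$. Extending $\hat x^K$ backward with zero noise produces a record with the same last $K$ measurements and with $V_M=V_K$.

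**Problem 2** (Memory of the dual estimator). Fix $n,m,\gamma,W$. Estimate the least integer $K=K^*(\Delta)$ such that $\mathbb E[V_M-V_K]\le\Delta$ for all $M\ge K$ and all $A,C,Q,R$.

## IV. System-independent Memory Guarantees

**Theorem 1** (Uniform Polynomial Memory). Let Assumption 1 hold, and put
$$N=(n+1)(n+m),\qquad \alpha=5\,\big(14(N+2)\big)^n.$$
There is a constant $c=c(n,m,\gamma,W)$ such that
$$\mathbb E[V_M-V_K]\le c\,K^{-1/\alpha}$$
for all $A,C$, all $Q,R\succ0$ and all $M\ge K\ge1$.

The proof is in Appendix A. It bounds the gap by pairing the long-window multiplier with the short-window state error at a single time. Modes that the noise can steer have small multipliers at most times. Modes near the unit circle that it can barely steer have small errors, because the noise has visited the boundary of $W$. At most $n$ polynomial divisions separate the two kinds of modes.

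**Corollary 1** (Violation Probability). Under Assumption 1, let $M\ge K\ge(c/(\epsilon\Delta))^{\alpha}$. With probability at least $1-\epsilon$, the best certificate of memory $K$ satisfies
$$V_M^{\rm a}-G(\lambda,\mu)\le\Delta+(V_M^{\rm a}-V_M).$$

*Proof.* Apply Lemma 1 and Markov's inequality to Theorem 1. ∎

The last term is the arrival-cost contribution, which is bounded in (2).

**Remark 3.** Time invariance cannot be dropped. Take $n=m=1$, $A=R=1$ and $W=[-1,1]^2$. Let $C_i=0$ on $[-K,-2]$ and $C_i=1$ otherwise. The short window fits $y_{-1}$ at no cost. As $Q\to0$ and then $M\to\infty$, the long window determines the state, so the limiting gap is at least $\zeta_{-1}^2$.

## V. Lower Bound Analysis

Set $\sigma_0=0$, $\sigma_1=2$ and $\beta_1=1$. For $j\ge2$, define
$$\beta_j=\sum_{l=0}^{j-2}(j-l)(\sigma_{j-1}-\sigma_l),\qquad \sigma_j=\sigma_{j-1}+\beta_j. \tag{5}$$
Given $K$, put $\varepsilon=K^{-1/\beta_n}$, $q_j=\varepsilon^{\sigma_j}$ for $0\le j<n$, and $q_n=q_{n-1}K^{-3}$. With $x^{(n+1)}=0$, consider the chain
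$$x^{(j)}_{i+1}=x^{(j)}_i+x^{(j+1)}_i+q_jw^{(j)}_i\quad(1\le j\le n),\qquad y_i=x_i^{(1)}+w_i^{(0)}. \tag{6}$$
If $m>1$, append outputs that consist of noise only. The pair $(A,C)$ is fixed and observable. Only $Q$ depends on $K$.

**Theorem 2** (Slow Forgetting). Let Assumption 1 hold with $W=[-1,1]^{n+m}$, and let $\nu>0$. For all sufficiently large $K$, system (6) has the following property. With probability at least $K^{-\nu}$, every $M\ge2K$ satisfies
$$V_M-V_K\ge K^{-1/\beta_n-\nu},\qquad (\hat x_0^K-\hat x_0^M)^{(1)}\ge K^{-1/\beta_n-\nu}.$$

The proof is in Appendix B. A small constant error in the last state stays consistent with $K$ measurements. It enlarges the feasible range of each preceding state in turn, and finally moves the position estimate.

For (6), the constant $c_\Sigma$ in (2) is bounded independently of $K$. An arrival cost whose weight and prior error are polynomially bounded in $K$ therefore changes $V_K$ by an exponentially small amount, and cannot close this gap.

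**Corollary 2** (Order of the Memory Exponent). Under Assumption 1 with $W=[-1,1]^{n+m}$, for every $\gamma\in(0,1)$,
$$\Delta^{-\beta_n+o(1)}\le K^*(\Delta)\lesssim\Delta^{-\alpha}\qquad(\Delta\to0).$$
If $m\le n$, then $(n^2/15)^n\le\beta_n\le\alpha\le5(84n^2)^n$.

*Proof.* The worst-case expected gap is nonincreasing in $K$. By Theorem 2 it is at least $K^{-1/\beta_n-2\nu}$ for large $K$. Together with Theorem 1, this proves the first claim, and hence $\beta_n\le\alpha$.

Each difference in (5) is at least $\beta_{j-1}$, so
$$\beta_j\ge\big(j(j+1)/2-1\big)\beta_{j-1}\ge j^2\beta_{j-1}/2.$$
Thus $\beta_n\ge(n!)^2/2^{n-1}\ge(n^2/(2e^2))^n$. Finally, $N+2\le6n^2$ when $m\le n$. ∎

## VI. Examples

Table I lists the exponents obtained from (5).

**Table I.** Lower bounds on the memory exponent for box-shaped noise.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\beta_n$ | 1 | 4 | 26 | 270 | 4138 | 88066 |

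The double integrator illustrates the mechanism. Its position noise has size $\varepsilon^2$, and the feasible positions form an interval of width about $\varepsilon$. A velocity error comparable to $\varepsilon^2$ changes this width by a constant factor. To exclude such an error, two nearby measurement noises must both fall within about $\varepsilon^2$ of their bounds, which takes about $\varepsilon^{-4}$ steps. For the $j$-th state, $j(j+1)/2$ noise entries must be extreme together. This is the source of the quadratic factor at each level.

## VII. Conclusions

For time-invariant systems with compactly truncated Gaussian noise, a dual certificate needs only polynomial memory, uniformly over all systems of given dimensions. For box-shaped noise and $m\le n$, the worst-case degree is $n^{2n}e^{O(n)}$ regardless of the discount.

These results concern the best certificate of a given memory, and do not address how to train it. The lower bound is a worst case over noise levels and does not exclude faster forgetting for a fixed system. The exact exponent remains open, as does the case of unbounded noise sets such as the orthants simulated in [4].

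## Appendix

Symbols introduced in one subsection are local to it.

### A. Proof of Theorem 1

Constants depend only on $n,m,\gamma,W$. Since $V_M\le\bar V$, it suffices to prove $\mathbb E[V_M-V_K]\lesssim\Delta$ for all sufficiently small $\Delta$ and $K\ge6\Delta^{-\alpha}$.

Let $(\lambda,\mu)$ be an optimal certificate of memory $M$, and let $(e,d)$ be an optimal $K$-admissible error. Note that $\|d_i\|\le\operatorname{diam}W$.

**Step 1: Cutting the horizon.** By (3),
$$\lambda_i^{\mathrm T}x_{i+1}-\lambda_{i-1}^{\mathrm T}x_i=\pi_i^{\mathrm T}w_i-\mu_i^{\mathrm T}y_i,\qquad \lambda_i^{\mathrm T}e_{i+1}-\lambda_{i-1}^{\mathrm T}e_i=\pi_i^{\mathrm T}d_i.$$
Summing the first identity and using Lemma 1 gives
$$V_M=\sum_{i=-M}^{-1}\min_{u\in W}\{\gamma_i\|u\|^2-\pi_i^{\mathrm T}(u-w_i)\}.$$
Let $s_i$ be the distance from $w_i$ to $\partial W$. Since $W$ is a convex body and the density is bounded, $\mathbb P(s_i\le t)\lesssim t$. Choose $u=w_i+s_i\pi_i/\|\pi_i\|$, or $u=w_i$ if $\pi_i=0$. As $V_M\ge0$, we obtain
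$$\sum_i s_i\|\pi_i\|\le\bar V. \tag{7}$$
For $\tau\le K$, choose instead $u=w_i+d_i$ for $i\ge-\tau$ and $u=w_i$ otherwise. The second identity gives
$$V_M-V_K\le\gamma^\tau\bar V+\lambda_{-\tau-1}^{\mathrm T}e_{-\tau}. \tag{8}$$

**Step 2: A normalized description of the system.** Let $\chi(z)=\det(zI-A)$ and $S(z)=C(zI-A)^{-1}B+D$. Off the spectrum of $A$, the matrix $S(z)$ has rank $m$.

For a set $\mathcal J$ of $m-1$ column indices, let $S_{\mathcal J}$ be the corresponding submatrix. Define a rational matrix $\Theta$ by
$$(\Theta v)_{\mathcal J}=\chi\det[S_{\mathcal J}\ \ v],\qquad v\in\mathbb C^m,$$
and put $H_0=\Theta S$. For constant vectors $b,b'$, the Schur complement formula gives
$$\big(\Theta\,(C(zI-A)^{-1}b+b')\big)_{\mathcal J}=\det\begin{bmatrix}zI-A&-B_{\mathcal J}&-b\\ C&D_{\mathcal J}&b'\end{bmatrix}. \tag{9}$$
In particular, $H_0$ is a matrix polynomial of degree at most $n$.

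By the Cauchy–Binet formula,
$$\|\Theta v\|^2=|\chi|^2\big(\det(SS^*+vv^*)-\det SS^*\big)=|\chi|^2\det(SS^*)\,v^*(SS^*)^{-1}v.$$
Hence $H_0^*H_0$ is a positive multiple of the rank-$m$ projector $\Pi=S^*(SS^*)^{-1}S$. Taking traces gives $\Pi=mH_0^*H_0/\|H_0\|^2$. We rescale $\Theta$ by a positive constant so that $\max_{|z|=1}\|H_0(z)\|=1$.

Extend $(e,d)$ to nonnegative times as a solution of the two equalities in (1). This is possible because $D$ is onto. For $t\ge-K$, put $d^t(z)=\sum_{l\ge0}d_{t+l}z^{-l-1}$. As formal series,
$$S\,d^t=-C(zI-A)^{-1}e_t.$$
By (9), $H_0d^t$ is therefore a polynomial. Its coefficient of $z^{-1}$ vanishes. Writing $H_{0,l}$ for the coefficients of $H_0$, we get
$$\sum_{l=0}^nH_{0,l}\,d_{t+l}=0. \tag{10}$$

Let $\lambda(z)=\sum_i\lambda_i^{\mathrm T}z^i$, and define $\mu(z)$ and $\pi(z)$ likewise. Equation (3) gives $\lambda(z)=\mu(z)C(zI-A)^{-1}$ and $\pi(z)=\mu(z)S(z)$.

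Put $g_0=H_0d^{-\tau}$. For $z\ne0$ off the spectrum, choose $u$ with $Su=C(zI-A)^{-1}e_{-\tau}$. Then $H_0u=-g_0$ and $\lambda(z)e_{-\tau}=\pi(z)u=\pi(z)\Pi u$. Thus
$$\lambda(z)e_{-\tau}=-\pi(z)F(H_0(z),g_0(z)),\qquad F(X,g):=\frac{mX^*g}{\|X\|^2}. \tag{11}$$
The function $F$ is unchanged when both arguments are multiplied by the same nonzero complex number.

**Step 3: Dividing out approximate roots.** Set $\kappa_{n+1}=\Delta$. For $j=n,\dots,1$, set
$$\delta_j=\kappa_{j+1}^{14},\qquad\kappa_j=\delta_j^{N+2}.$$
Then $\kappa_1^{-5}=\Delta^{-\alpha}$.

Starting from $j=1$, suppose that some $a_j$ with $|a_j|=1$ satisfies $\|H_{j-1}(a_j)\|\le\kappa_j$. Define $H_j$ by
$$H_{j-1}(z)=(z-a_j)H_j(z)+H_{j-1}(a_j), \tag{12}$$
and continue. If there is no such $a_j$, stop.

The polynomial $H_j$ has degree at most $n-j$ and coefficients $O(1)$. By induction from (12), its maximum norm on the unit circle is at least $2^{-j}-\Delta$, which exceeds $\Delta$. The process therefore stops at some $H_k$ with $0\le k\le n$. With $\kappa=\kappa_{k+1}\le\Delta$, we have
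$$\|H_k(z)\|>\kappa\qquad(|z|=1). \tag{13}$$
All these objects are deterministic.

Put $T=\lceil\kappa^{-5}\rceil$ and fix $\tau\in[T,2T-1]$. Define $v_t^{(j)}=\sum_lH_{j,l}d_{t+l}$, and let $g_j$ be the polynomial part of $H_jd^{-\tau}$. For small $\Delta$ we have $\tau>n$, so the coefficients of $g_j$ are $O(1)$. From (10) and (12), $v^{(0)}=0$ and
$$v^{(j)}_{t+1}-a_jv^{(j)}_t=v_t^{(j-1)}-H_{j-1}(a_j)d_t,\qquad g_{j-1}=(z-a_j)g_j+v^{(j)}_{-\tau}. \tag{14}$$

**Step 4: Boundary visits.** Let $J_j=[-\tau-\lceil\delta_j^{-N-1}\rceil,-\tau]$. These intervals decrease with $j$ and lie in $[-K,-n-1]$. We claim that, outside an event of probability $O(\Delta)$,
$$\|v_t^{(j)}\|\lesssim\delta_j\qquad(t\in J_j,\ 1\le j\le k). \tag{15}$$

Take the real or imaginary part of one component of $a_j^{-t}v_t^{(j)}$, with either sign. It has the form $\sum_{l=0}^n\psi_{t,l}^{\mathrm T}d_{t+l}$, where the vectors $\psi_{t,l}=O(1)$ are deterministic. Let $u_{t,l}$ maximize $\psi_{t,l}^{\mathrm T}u$ over $W$. The event
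$$w_{t+l}\in u_{t,l}+\delta_j(W-u_{t,l}),\qquad 0\le l\le n,$$
has probability $\gtrsim\delta_j^N$. On this event,
$$\sum_l\psi_{t,l}^{\mathrm T}d_{t+l}\le\sum_l\psi_{t,l}^{\mathrm T}(u_{t,l}-w_{t+l})\lesssim\delta_j.$$

The interval $J_j$ contains $\gtrsim\delta_j^{-N-1}$ disjoint blocks of length $n+1$. Hence such an event occurs except with probability at most $\exp(-c'/\delta_j)\lesssim\Delta$, for a constant $c'>0$. We require this for each of the $O(1)$ choices of $j$, component, part and sign.

Now use induction on $j$. By (14) and $\delta_{j-1}\le\kappa_j$ (with $\delta_0=0$), the increments of $a_j^{-t}v_t^{(j)}$ on $J_j$ are $O(\kappa_j)$. Its oscillation on $J_j$ is thus $O(\kappa_j\delta_j^{-N-1})=O(\delta_j)$. Each real coordinate is at most $O(\delta_j)$ somewhere in $J_j$, and at least $-O(\delta_j)$ somewhere in $J_j$. This proves (15).

**Step 5: Estimating the pairing.** Assume (15), and work on the circle $|z|=\rho:=1+1/T$. There, $\|H_k\|\ge\kappa/2$ by (13), and $|z-a_j|\ge1/T$. With $f=\prod_{j\le k}(z-a_j)$, equations (12), (14) and (15) give
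$$\|H_0/f-H_k\|+\|g_0/f-g_k\|\lesssim\sum_{j=1}^k\delta_jT^{k-j+1}\lesssim\kappa^9.$$
Here we used $\delta_kT\le2\kappa^9$ and $\delta_{j-1}T\le\delta_j^2T\le\delta_j$. If $k=0$, the left side is zero.

Where $\|X\|\ge\kappa/4$ and $g=O(1)$, the real derivatives of $F$ of order $r\le4$ are $O(\kappa^{-1-r})$, by homogeneity. This has two consequences. First,
$$\|F(H_0,g_0)-F(H_k,g_k)\|\lesssim\kappa^7.$$
Second, regard $F(H_k,g_k)$ as a function of $\arg z$. Its size and four integrations by parts bound its $l$-th Fourier coefficient by $O(\kappa^{-1}\omega_l^2)$, where
$$\omega_l=(1+\kappa|l|)^{-2},\qquad\sum_l\omega_l\lesssim\kappa^{-1}.$$

Identity (11) holds at all but finitely many points of the circle. Extract the coefficient of $z^{-\tau-1}$ and use $\rho^{\tau+1}\le\exp(2)$. This gives
$$|\lambda_{-\tau-1}^{\mathrm T}e_{-\tau}|\lesssim\sum_{i<0}\rho^i\|\pi_i\|\big(\kappa^{-1}\omega_{i+\tau+1}^2+\kappa^7\big). \tag{16}$$

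Let $\mathcal G_\tau$ be the event that the boundary visits of Step 4 occur and that
$$s_i\ge\max\{\kappa^2\omega_{i+\tau+1},\ \kappa\rho^i/T\}\qquad\text{for all }i<0.$$
Since $\sum_{i<0}\rho^i=T$, a union bound gives $\mathbb P(\mathcal G_\tau^c)\lesssim\Delta$. Combining (7), (8) and (16), we obtain almost surely
$$V_M-V_K\lesssim\mathbf 1_{\mathcal G_\tau^c}+\gamma^T+\kappa^6T+\kappa^{-3}\sum_{i<0}\omega_{i+\tau+1}s_i\|\pi_i\|.$$
Average this inequality over $\tau\in[T,2T-1]$. By (7), the last term averages to $O(\kappa^{-4}/T)=O(\kappa)$. Also $\gamma^T+\kappa^6T\lesssim\kappa$. Taking expectations finishes the proof. ∎

### B. Proof of Theorem 2

Outputs that consist of noise only leave the state estimate unchanged, and add to $V_K$ a term that is nondecreasing in $K$. We may thus take $m=1$.

Fix $0<s\le1/(2n+4)$, and put $\eta=\varepsilon^s$ and $\theta=\eta^{n+1}$. Constants depend on $n,\gamma,s$, and $K$ is large.

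Set $h_1=\varepsilon$, and $h_j=q_{j-1}$ for $2\le j\le n$. By (5),
$$T_j:=\varepsilon^{-\beta_j}=\prod_{l<j}(q_l/h_j)^{j-l},\qquad T_n=K,\qquad q_jT_j=h_j\quad(1\le j<n). \tag{17}$$
Let $L_0=\lceil\varepsilon^{-1/2}\rceil$, $L_j=\lceil\eta T_j\rceil$ for $1\le j<n$, and $L_n=K$. Then $L_{j-1}=o(L_j)$. Put $I_0=[-L_0,-1]$ and, for $1\le j\le n$,
$$I_j=[-L_j,-L_{j-1}-1],\qquad J_j=[-L_j-\lceil\theta T_j\rceil,-L_j-1].$$
Thus $J_j\subset I_{j+1}$ for $j<n$, and $J_n\subset[-2K,-K-1]$.

Write $\nabla u_i=u_{i+1}-u_i$. The equalities in (1) become $e^{(1)}=-d^{(0)}$ and $\nabla e^{(j)}=e^{(j+1)}+q_jd^{(j)}$. Hence
$$e^{(j)}=-\sum_{l=0}^{j-1}q_l\nabla^{j-1-l}d^{(l)}. \tag{18}$$
At a given time, this expression involves $j-l$ entries of $d^{(l)}$, and $N_j=j(j+1)/2$ entries in total.

Call $i$ an *upper $(j,t)$-visit* if each corresponding entry of $w^{(l)}$ lies within $t/q_l$ of the endpoint $\pm1$ that has the sign of its coefficient in (18). At such a time, every admissible error satisfies $e_i^{(j)}\le2^jt$. *Lower visits* use the opposite endpoints and give $e_i^{(j)}\ge-2^jt$.

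**Step 1: The event.** For $i\in I_j$ and $l<j$, call $(l,i)$ a *tight entry of level $l$* if
$$q_l(1-|w_i^{(l)}|)<\sqrt\eta\,h_j.$$
This has probability $O(\sqrt\eta\,h_j/q_l)$. Fix an integer $\ell>2\beta_n/s$ and put $r=\ell n$. We require the following for each $j\in[1,n]$.

- (a) No tight entry of level $j-1$ in $I_j$ lies within distance $2r$ of an end of $I_j$.
- (b) Any $2r+1$ consecutive times in $I_j$ contain fewer than $\ell$ tight entries of level $j-1$.
- (c) No $2r+1$ consecutive times in $I_j$ contain at least $j-l$ tight entries of level $l$ for every $l<j$.
- (d) If $j<n$, then $J_j$ contains no tight entry of level below $j$.

By union bounds and (17), conditions (a), (c) and (d) fail with probability $O(\sqrt\eta)$. Condition (b) fails with probability $O(K\eta^{\ell/2})=o(1)$.

We add three further requirements.

- (e) $|w_i^{(0)}|\le1-\varepsilon$ on $I_0$, and $Y:=\sum_{i\in I_0}\gamma_iw_i^{(0)}\ge1/2$.
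- (f) Each $J_j$ contains all entries of some upper $(j,\theta h_j)$-visit.
- (g) For $2\le j\le n$, the interval $[-T_j,-1]$ contains all entries of an upper and of a lower $(j,h_j/\eta)$-visit.

The first part of (e) fails with probability $O(\sqrt\varepsilon)$. The second part holds if $w^{(0)}_{-1}\ge1/2$ and the remaining symmetric sum is nonnegative. So (e) has probability $\gtrsim1$. It is independent of (a)–(d) and (f).

For (f), condition on any pattern of tight entries that satisfies (a)–(d). The entries remain independent. For $j<n$ we have $\sqrt\eta\,h_{j+1}\le\theta h_j/2$, and the entries in $J_n$ are unconditioned. By (d), each entry of level $l<j$ in $J_j$ therefore lies within $\theta h_j/q_l$ of a prescribed endpoint with conditional probability $\gtrsim\theta h_j/q_l$.

By (17), a given block is then a visit with probability $\gtrsim\theta^{N_j}/T_j$, and $J_j$ contains $\gtrsim\theta T_j$ disjoint blocks. Hence (f) has conditional probability $\gtrsim\prod_j\theta^{N_j+1}$.

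In (g), a given block is a visit of a prescribed sign with probability $\gtrsim\eta^{-2}/T_j$. So (g) fails with probability $O(\exp(-c'\eta^{-2}))$, which is negligible. Altogether,
$$\mathbb P\big(\text{(a)–(g) hold}\big)\gtrsim\theta^{\sum_j(N_j+1)}. \tag{19}$$
We work on this event from now on.

**Step 2: Reduction to the position error.** Let $(e,d)$ be $K$-admissible. Downward induction on $j$, using (g) and $q_jT_j\le h_j$, gives $|e^{(j)}|\lesssim h_j/\eta$ on $[-T_j,0]$ for $j\ge2$. Hence $|\nabla e^{(1)}|\lesssim\varepsilon^2/\eta$ on $I_0$. This last bound is immediate when $n=1$. The oscillation of $e^{(1)}$ on $[-L_0,0]$ is therefore $O(\varepsilon^{3/2}/\eta)=O(\theta\varepsilon)$.

Put $Z=\sum_{i\in I_0}\gamma_i(w_i^{(0)})^2$. Keeping only the measurement terms on $I_0$, we see that any error admissible on a window of length at least $K$ has cost at least
$$Z-2Ye_0^{(1)}-O(\theta\varepsilon). \tag{20}$$

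**Step 3: An upper bound for long windows.** Set $U^{(n)}=0$. For $j=n-1,\dots,1$, define $U^{(j)}$ on $[-L_j,0]$ by
$$U^{(j)}_{-L_j}=0,\qquad\nabla U^{(j)}=U^{(j+1)}+q_j(1-w^{(j)}).$$
Define $\tilde U$ in the same way, starting from $\tilde U^{(n)}=\eta h_n$. Downward induction and (17) give
$$0\le U^{(j)}\le\tilde U^{(j)}\le4\eta h_j,\qquad \tilde U^{(j)}-U^{(j)}\gtrsim\eta^{n-j+1}h_j\ \text{ on }[-L_j/2,0]. \tag{21}$$

We claim that every $2K$-admissible error satisfies
$$e^{(j)}\le U^{(j)}+O(\theta h_j)\quad\text{on }[-L_j,0]. \tag{22}$$
For $j=n$, this follows from the visit in $J_n$ and from $Kq_n\le\theta h_n$.

Suppose that it holds for $j+1$. Then $e^{(j+1)}\le q_j$ on $J_j$, so $\nabla e^{(j)}\le3q_j$ there. The visit in $J_j$ now gives $e^{(j)}_{-L_j}\le O(\theta h_j)$. Afterwards, $d^{(j)}\le1-w^{(j)}$ implies $\nabla(e^{(j)}-U^{(j)})\le O(\theta q_j)$. Summing over at most $L_j$ steps proves (22).

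**Step 4: Avoiding tight entries.** Let $\mathbf 1_i$ denote the unit impulse at time $i$.

*Claim.* For $j\ge1$ and $i\in I_j$, the impulse $\mathbf 1_i$ is a linear combination, with coefficients $O(1)$, of sequences $\nabla^{j-1-l}\mathbf 1_{i'}$ for which $l<j$, $i'\in I_j$, $|i'-i|\le r$ and $(l,i')$ is not tight.

If $(j-1,i)$ is not tight, we use $\mathbf 1_i$ itself. Otherwise $[i-r,i+r]\subset I_j$ by (a). Suppose that $\mathbf 1_i$ is not in the span. Then some sequence $\varphi$ with $\varphi_i\ne0$ is orthogonal to all the listed sequences. In particular, $\varphi$ vanishes at each time in this window at which level $j-1$ is not tight.

By (b), the window contains $n$ consecutive zeros of $\varphi$ on each side of $i$. Let $\varphi'$ equal $\varphi$ between these two blocks and vanish elsewhere. The sequence $\nabla^{j-1-l}\mathbf 1_{i'}$ occupies at most $n$ consecutive times. If it pairs nontrivially with $\varphi'$, its support cannot extend beyond the two blocks. It then pairs nontrivially with $\varphi$ and has $|i'-i|\le r$, so $(l,i')$ is tight.

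Up to sign and shift, these pairings are the entries of $\nabla^{j-1-l}\varphi'$. The $k$-th difference of a nonzero finitely supported sequence is nonzero and annihilates polynomials of degree below $k$. By the Vandermonde determinant, it has at least $k+1$ nonzero entries. The window thus contains at least $j-l$ tight entries of each level $l<j$, which contradicts (c).

Up to translation, only finitely many patterns of tight entries occur in a window. The coefficients can therefore be bounded uniformly, which proves the claim.

**Step 5: A better error for the short window.** We construct a $K$-admissible error on $I_n,\dots,I_0$ in turn.

On $I_j$ with $j\ge1$, put $e^{(l)}=\tilde U^{(l)}$ for $l\ge j$. This corresponds to the feasible choices $d^{(n)}=0$ and $d^{(l)}=1-w^{(l)}$ for $j\le l<n$.

For the lower levels, superpose the representations of Step 4 to solve
$$\sum_{l<j}q_l\nabla^{j-1-l}d^{(l)}=-\sum_{i\in I_j}\tilde U_i^{(j)}\mathbf 1_i.$$
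These $d^{(l)}$ are supported on entries of $I_j$ that are not tight. By (21), $q_l|d^{(l)}|=O(\eta h_j)<\sqrt\eta\,h_j$, so they are feasible.

Define $e^{(l)}$ for $1\le l<j$ by applying (18) to these sequences. The equalities in (1) then hold on $I_j$. These $e^{(l)}$ involve only levels below $j-1$, and by (a) those levels are used only at distance greater than $r$ from the ends of $I_j$. Hence these $e^{(l)}$ vanish at $-L_j$ and $-L_{j-1}$. Since $\tilde U^{(l)}_{-L_l}=0$ for $l<n$, consecutive pieces match.

On $I_0$, choose $d^{(l)}=-w^{(l)}$ for $l\ge1$ and $d^{(0)}=-e^{(1)}$. Since $L_0q_j=o(\eta h_j)$, downward induction from (21) gives $|e^{(j)}|\le5\eta h_j$ there. In particular $|e^{(1)}|\le\varepsilon$, so (e) ensures feasibility.

This error has no process-noise cost on $I_0$. Its cost before $I_0$ is at most $\gamma^{L_0}\bar V$. With the oscillation bound of Step 2, we obtain
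$$V_K\le Z-2Y\tilde U^{(1)}_{-L_0}+O(\theta\varepsilon). \tag{23}$$

**Step 6: Comparison.** Recall that $1/2\le Y\le1/(1-\gamma)$. By (20) and (23), the optimal error for window $K$ satisfies
$$e_0^{(1)}\ge\tilde U^{(1)}_{-L_0}-O(\theta\varepsilon).$$
By (22) and Step 2, the optimal error for any window $M\ge2K$ satisfies
$$e_0^{(1)}\le U^{(1)}_{-L_0}+O(\theta\varepsilon),\qquad\text{and hence}\qquad V_M\ge Z-2YU^{(1)}_{-L_0}-O(\theta\varepsilon).$$
By (21), $\tilde U^{(1)}_{-L_0}-U^{(1)}_{-L_0}\gtrsim\eta^n\varepsilon$, whereas $\theta=o(\eta^n)$. Both differences in Theorem 2 are therefore
$$\gtrsim\eta^n\varepsilon=K^{-(1+ns)/\beta_n}.$$
The probability in (19) is $\gtrsim K^{-s(n+1)\sum_j(N_j+1)/\beta_n}$. Choosing $s$ small in terms of $\nu$ and $n$ completes the proof. ∎
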